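# Quasi-Polynomial Neural Computation Based on Soft-Bound Synaptic Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under soft-bound spike-timing-dependent plasticity (STDP), every change of a synaptic weight is a contraction. Old information sinks into ever less significant digits, and no update brings it back. We ask what this costs in computing time, for finite recurrent networks of Boolean neurons with a one-step STDP window, rational parameters and exact weights. For every $d\ge1$, networks with $2^{O(d)}$ plastic synapses, receiving their input letters at a constant period, simulate any Turing machine that uses space $s$ with slowdown $2^{O((\log s)^{1+1/d})}$. Conversely, a network with $k$ plastic synapses needs time $2^{\Omega((\log n)^{1+1/k})}$ to report a requested bit of an $n$-bit word that it has just received. In polynomial time, it does barely better than guessing. These networks are thus Turing complete, but polynomial slowdown is impossible. The exponent of the logarithm can approach 1 but never reach it, and the recall task has no fastest network.

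## Introduction

A synapse can be written to in a few time steps. How long does it take to get the information back? Does the answer depend on the plasticity rule? Does it improve with the number of synapses?

Boolean recurrent networks with static weights are equivalent to finite automata [1, 2]. With analog neurons and rational weights, they simulate Turing machines in linear time [3], and three analog neurons suffice for universality [4]. Cabessa [5] moved the memory from neurons to synapses. His networks simulate counter machines by means of two STDP rules, while an analog neuron holds the input. He suggested storing the input in synapses as well, and considering more biological rules.

The counters of [5] rely on a depression that exactly undoes potentiation. Potentiation maps a weight $w$ to $(1+w)/2$, and depression maps it to $\max(2w-1,0)$, which expands distances. In the *soft-bound* rule, common in neuroscience [6, 7], both updates contract. The resulting loss of memory has been studied in statistical terms [8]. From a computational viewpoint, such a synapse is a stack that can be pushed but never popped, and that is observed only through threshold tests. Every positive test, moreover, pushes the stack again.

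Such synapses can still implement counters, so one might expect Turing completeness with exponential slowdown. We show that the actual cost is much smaller, though never polynomial (Table 1). Throughout, all neurons are Boolean, the STDP window is one time step as in [5], parameters are rational, and weights are exact. The simulation works for any rational learning rates in $(0,1)$, stores its input in synapses, and receives letters at a constant period. The lower bound holds however the letters are spaced.

| Network | Time to recall one of $n$ bits |
|---|---|
| Analog neurons, static weights [3] | $O(n)$ |
| Boolean neurons, rules of [5] (see Discussion) | at least $2^{\Omega(n)}$ |
| Boolean neurons, $2^{O(d)}$ soft-bound synapses (Theorem 1) | at most $2^{O((\log n)^{1+1/d})}$ |
| Boolean neurons, $k$ soft-bound synapses (Theorem 3) | at least $2^{\Omega((\log n)^{1+1/k})}$ |

**Table 1. Cost of recall in various recurrent networks.**

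The lower bound counts the itineraries of a piecewise affine system. Buzzi proved that piecewise isometries have zero entropy [9]. Kruglikov and Rypdal extended this to conformal non-expanding maps, and showed that general piecewise affine contractions can have exponentially many itineraries [10]. Gaivão and Pires proved that piecewise affine contractions are asymptotically periodic for almost every position of their discontinuities [11]. From these works we take the idea of counting the discontinuities that meet a small region. Our systems are neither conformal nor generic, and the bound we need is much stronger than zero entropy.

The construction uses the digit encoding of stacks from [3]. Its pebble games, and its aim of leaving borrowed memory usable by its owner, are inspired by reversible and catalytic computation [12, 13]. In our setting, however, nothing that has been written can be undone.

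## Materials and methods

### Recurrent Neural Networks

A network has Boolean input cells $u_j$ and Boolean internal cells $x_i$, the latter initially silent. Its dynamics is

$$x_i(t+1)=\theta\Big(\sum_j a_{ij}(t)x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),$$

where $\theta(z)=1$ if $z\ge1$ and $\theta(z)=0$ otherwise. All parameters and initial weights are rational. Exactly $k$ of the weights $a_{ij}$ are *plastic* and lie in $[0,1]$. The others are constant.

Fix rational rates $\eta_+,\eta_-\in(0,1)$ and let

$$P(w)=w+\eta_+(1-w),\qquad D(w)=w-\eta_-w.$$

A plastic weight evolves according to

$$a_{ij}(t+1)=\begin{cases}P(a_{ij}(t))&\text{if }x_i(t+1)x_j(t)-x_i(t)x_j(t+1)=1,\\ D(a_{ij}(t))&\text{if }x_i(t+1)x_j(t)-x_i(t)x_j(t+1)=-1,\\ a_{ij}(t)&\text{otherwise.}\end{cases}$$

We call this a *soft-bound network*.

There is one input cell for each letter, and one that signals the end of the input. A *schedule* fixes, for each input length, the increasing times at which the letters and the end signal arrive. The *decision* is the first subsequent spike of exactly one of two cells $acc$ and $rej$. Its time is the running time. Logarithms are in base 2.

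### The Recall Language

Let $e_i\in\{0,1\}^n$ have a single 1, at position $i$. The *recall language* is

$$\mathrm{REC}=\{u\#e_i : n\ge1,\ u\in\{0,1\}^n,\ 1\le i\le n,\ u_i=1\}.$$

A multitape Turing machine decides it in linear time.

### Contracting Systems

A *contracting system* has a finite state set $Q$, weights $w\in[0,1]^k$, and two further finite sets:

- a set $\mathcal G$ of affine functions on $\mathbb R^k$ with integer linear parts;
- a set $\mathcal A$ of affine self-maps of $[0,1]$ with rational coefficients and slopes of absolute value at most some $\rho<1$.

At each step, the *outcome* records which $g\in\mathcal G$ satisfy $g(w)\ge0$. The time, the state and the outcome determine the next state. They also determine, for each weight, whether it is kept or *updated*, and by which map of $\mathcal A$.

A *trace within horizon $T$* consists of an initial time, an initial state, and a sequence of successive outcomes. It must end by time $T$ and be produced by some initial weights in $[0,1]^k$.

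A soft-bound network with a fixed input stream is a contracting system. The states are the spike vectors, $\mathcal A=\{P,D\}$, and $\mathcal G$ contains the total input minus 1 of each cell, for each internal and input spike vector. These sets do not depend on the stream.

We use the standard fact that $m$ affine functions on $\mathbb R^k$ have at most $(m+1)^k$ sign patterns, zero being counted as positive [14].

## Results

### Construction

The main task is to build an array of $n$ bits from a fixed number of synapses. We proceed as follows.

1. Pairs of synapses implement *registers*, which can be pushed and compared. Registers implement counters, and hence programs with a small workspace.
2. A *cycle* is a fixed sequence of pushes and comparisons that recovers all stored bits and stores them again, while remembering only a few at a time.
3. Replacing bits by blocks enlarges a cycle, provided that a smaller memory is available to hold a few blocks.
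4. This smaller memory leaves data on the registers it uses. We arrange for it to leave *identical* words on the two registers of each pair. These cancel in comparisons, so the same registers can serve at every depth of the recursion.

**Register module.** All plastic synapses go from cells $pre_1,\dots,pre_k$ to a single cell $post$ of bias 0. A finite controller, realized by static Boolean cells with constant delay [2], drives the cells $pre_i$ and observes $post$. It can also give $post$ any one of finitely many static inputs. It performs three operations, separated by silent time steps.

- *Potentiate $w_i$.* Fire $pre_i$ together with static input 1. Then $post$ spikes, and $w_i$ becomes $P(w_i)$.
- *Depress $w_i$.* Make $post$ spike by static input 1. One step after that spike, fire $pre_i$ together with static input $-1$. Then $w_i$ becomes $D(w_i)$.
- *Compare $\sum_{i\in I}w_i$ with $\vartheta$.* Fire all $pre_i$, $i\in I$, together with static input $1-\vartheta$. Then $post$ spikes exactly if the sum is at least $\vartheta$, in which case these synapses are potentiated. Otherwise, the controller potentiates them afterwards.

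Suppose that $J$ registers are needed. Set

$$A_0=D^{e}\circ D\circ P\circ P,\qquad A_1=D^{e}\circ P\circ D\circ P,$$

with $e$ large enough that their common slope $r$ is at most $1/(J+2)$. Their difference is the constant $\gamma=A_1-A_0=(1-\eta_-)^e\eta_+\eta_->0$. Let $p_0,p_1\in[0,1]$ be their fixed points.

A register holds an infinite binary word $X=X[1]X[2]\cdots$, written top first and initially zero. With $\langle X\rangle=\sum_iX[i]r^{i-1}$, it is encoded by two synapses of weights

$$p_0+\gamma\langle X\rangle\quad\text{and}\quad p_1-\gamma\langle X\rangle.$$

Applying $A_x$ to the first and $A_{1-x}$ to the second pushes the digit $x$. To push a word means to push its digits from last to first.

A *test* is specified by signs $\varepsilon_a\in\{-1,0,1\}$, one per register. Its *support* is the set of $a$ with $\varepsilon_a\ne0$. Select the first synapse of register $a$ if $\varepsilon_a=1$, and the second if $\varepsilon_a=-1$. One comparison then decides whether $\sum_a\varepsilon_a\langle X_a\rangle\ge0$. Since $Jr/(1-r)<1$, this holds exactly when the first nonzero entry of the entrywise sum $\sum_a\varepsilon_aX_a$ is positive, or there is no such entry.

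Both $A_0$ and $A_1$ begin by applying $P$. The controller can therefore complete the side effect of the comparison to a push of 0 on every register of the support. This push is part of the definition of a test.

**Counter module.** Two registers holding $0^i10^\omega$ and $0^j10^\omega$ encode the counter value $i-j\ge0$. Pushing 0 on the first increments it, and pushing 0 on the second decrements it. A test of their difference decides whether the value is zero, and preserves the value.

A *program* is a Turing machine with one work tape that can also push and test finitely many registers. Three counters simulate its tape in the usual way [2]. Two hold the half-tapes as integers, and the third serves to multiply and divide by the base. This gives the following.

**Lemma 1.** *A program with $J$ registers is executed by a soft-bound network with $2J+O(1)$ plastic synapses. A step taken with workspace $\sigma$ costs $2^{O(\sigma)}$ time steps.*

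**Scripts and cycles.** We now describe register operations symbolically. A *tape* holds a finite word, top first, whose symbols are 0 or variables. A *script* is a sequence of instructions on finitely many tapes. An instruction either pushes a symbol on a tape, or is a test $\varepsilon$, which pushes 0 on each tape of its support. The *output* of a script is the tuple of words it pushes. To *erase* a variable means to replace it by 0.

Pebbles mark the variables whose values are remembered. A *legal pebbling* begins and ends without pebbles and obeys three rules.

- A pebble may be removed at any time.
- A variable may be pushed only while pebbled.
- A test may pebble one variable $z$ that it *exposes*. This means that, for some depth $p$, all tapes in the support have at least $p$ symbols before the test, and the formal sum $\sum_a\varepsilon_aX_a$ begins with $0^{p-1}z$ once the pebbled variables are erased.

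Additional symbols beneath the initial words do not affect legality. Neither do additional pebbles.

A *cycle* is a script with a pebbling that is legal when the tapes initially hold the script's own output, and that pebbles every variable at some time. Its *number of pebbles* is the largest number in use at once.

For example, take four tapes. For $a=1,\dots,4$, test tape $a$ and pebble $z_a$, push $z_a$ on that tape, and remove the pebble. This is the *basic cycle*, with four variables and one pebble.

**Lemma 2.** *Consider a script with a legal pebbling from given initial words. Let $\beta$ send each variable to a variable or to 0, no two to the same variable, and put $\beta(0)=0$. Let $R$ be a set of variables outside the range of $\beta$. Change the symbols of the script and of the initial words so that, after $R$ is erased, each symbol $s$ has become $\beta(s)$. If $R$ is kept pebbled, it is legal to pebble $\beta(y)\neq0$ whenever $y$ was pebbled.*

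*Proof.* Each pushed variable lies in $R$ or is the image of a pebbled variable. Erase $R$ and the images of the pebbled variables. Each tape then equals the $\beta$-image of the old tape with its pebbled variables erased. So a test that exposed $y$ exposes $\beta(y)$, unless $\beta(y)=0$. ∎

**Block module.** A *plan* acts on *rows*, which hold words with entries $0$ and $\pm z$, for variables $z$. It maintains a set of *stored* variables, empty at the beginning and at the end. It consists of *idles* and *rounds*. An idle pushes 0 on one row. A round concerns one variable $z$, pushes one entry on every row, and is of one of three kinds.

- *Learn.* The variable $z$ is not stored, and a specified signed sum of rows begins with zeros followed by $z$. Then $z$ becomes stored, and every row receives 0.
- *Write.* The variable $z$ is stored. One row receives $z$ or $-z$, and the others receive 0.
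- *Drop.* The variable $z$ ceases to be stored, and every row receives 0.

**Lemma 3.** *Let $A$ be a cycle of length $\ell\ge2$ with $K$ tapes, $b$ variables and $h$ pebbles, and let $S\ge1$. There is a plan with $3K$ rows and $bS$ variables that is legal when the rows initially hold the negative of its own output. It stores every variable at some time, and at most $hS$ at once. For fixed $K$, its length is $(\ell S)^{O(1)}$.*

*Proof.* Replace each variable $z$ of $A$ by a block $[z]=z^1\cdots z^S$, and put $[0]=0^S$. For each tape $a$, take three rows $X_a^1,X_a^2,V_a$. Let $G=cK\ell^2S^2$, where $c$ is a large absolute constant. This will bound the number of rounds.

A row *represents* $s_1\cdots s_p$ *with fill* $f$ if it begins with

$$0^f[s_1]\,0^{2G}[s_2]\,0^{2G}\cdots[s_p].$$

To *append* $s$, raise the fill to $2G$ by idles and then push $[s]$, using write rounds for variables and idles for zeros. A round that does not write on a row raises its fill by one.

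The plan makes two passes through $A$. Whenever $A$ pushes a symbol on tape $a$, including the zero pushed by a test, append it to both $X_a^1$ and $X_a^2$. In the second pass, negate the blocks appended to $X_a^1$. Whenever a pebble is removed, drop the variables of its block.

At the end, raise the fill of each row $X_a^e$ to $G$. Thus each such row starts with fill $G$, and rounds alone never raise its fill above $2G$. Tapes on which $A$ pushes nothing are never tested and can be ignored.

Start from the negative of the output. Then $X_a^1$ represents the output of $A$ on tape $a$. After the first pass, $X_a^2$ represents that output. Consequently, during pass $e$, row $X_a^e$ represents the current content of tape $a$.

It remains to handle a test $\varepsilon$ in pass $e$ that pebbles $z$ at depth $p$. First append its zeros. This uses only idles, so the rows $X_a^e$ in its support now have equal fills. For $i=1,\dots,S$, do the following.

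1. For each $a$ in the support, rebuild on $V_a$ the top $p+1$ symbols represented by $X_a^e$, appending them from deepest to highest. Replace each unstored variable in their blocks by 0. The previous content of $V_a$ is ignored.
2. Raise the fills of these $V_a$ to the common fill of the $X_a^e$. The latter is at least as large, since those rows have received a zero in every round since the test began.
3. Learn $z^i$ from $\sum_a\varepsilon_a(X_a^e-V_a)$.

In step 3, subtracting $V_a$ erases the stored variables from the top $p+1$ blocks. These are the variables of the pebbled blocks, together with $z^1,\dots,z^{i-1}$. Since the test exposes $z$, the first $p$ blocks of the sum vanish. The next block is $0^{i-1}z^i\cdots z^S$. So the round is legal.

Since $p\le2\ell$, there are $O(K\ell^2S^2)$ rounds, as required. The number of appends is polynomial in $\ell S$, and each takes $O(G)$ instructions. ∎

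**Hiding module.** We next keep the stored variables of a plan in a smaller cycle. Group the tapes into pairs, and divide the pairs into an *active* and a *passive* side. The *mirror image* of a script, or of its output, is obtained by exchanging the two tapes of each active pair.

A script $\Pi$ with a pebbling is a *twisted cycle* if the following hold.

- **(a)** It pushes words of equal length on the two tapes of each active pair, and identical words on the two tapes of each passive pair.
- **(b)** The pebbling is legal when the active tapes initially hold the mirror image of the output and the passive tapes are empty. It pebbles every variable at some time.

By symmetry, the mirror image $\bar\Pi$ is legal on the output of $\Pi$. Hence $\Pi\bar\Pi$ is a cycle.

**Lemma 4.** *Let $A$ and $S$ be as in Lemma 3. Let $\Pi$ be a twisted cycle of length $L$ with $3K$ pairs on each side, at least $hS$ variables, and $g$ pebbles. Then the same tapes, with the two sides exchanged, carry a twisted cycle $\Pi'$ with $bS$ variables, at most $g+3$ pebbles, and length $(\ell S)^{O(1)}L$.*

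*Without assuming $\Pi$, these tapes carry a twisted cycle with $b$ variables, $h$ pebbles and length $\ell^{O(1)}$.*

*Proof.* Call the passive pairs of $\Pi$ *outer*, and identify them with the rows of the plan. The *difference* of an outer pair is its first tape minus its second. Call the active pairs of $\Pi$ *inner*, and name their tapes *front* and *rear*.

Number the rounds $1,\dots,N$, and let round $t$ concern $z_t$. Assign to each stored variable its own variable of $\Pi$, which it keeps until it is dropped. Let $\alpha_t$ map each variable of $\Pi$ to the variable assigned to it after round $t$, or to 0 if there is none. Then $\alpha_N=0$, and we put $\alpha_{-1}=\alpha_0=0$.

The script $\Pi'$ begins by pushing on each front tape as many zeros as $\Pi$ pushes symbols on it. It ends by doing the same on each rear tape. In between, it follows the plan. An idle pushes $L+2$ zeros on both tapes of the corresponding outer pair. Round $t$ has three stages.

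1. Push one zero on every outer tape. In a learn round, the zeros on the pairs involved are supplied by a test of the specified signed sum of differences.
2. Run $\Pi$ if $t$ is odd and $\bar\Pi$ if $t$ is even. Substitute $\alpha_{t-1}$ in the symbols pushed on rear tapes, and $\alpha_t$ in all other symbols. Pad with zeros so that each outer tape receives $L$ symbols in this stage.
3. On each outer pair, push $(z_t,0)$, $(0,z_t)$ or $(0,0)$, according as its row receives $z_t$, $-z_t$ or 0.

We first check (a). The two tapes of an outer pair clearly receive equally many symbols. For an inner pair, let $U_t$ be the word that $\Pi$ (for odd $t$) or $\bar\Pi$ (for even $t$) pushes on the front tape. The same script pushes $U_{t-1}$ on the rear tape. In round $t$, the front tape therefore receives $\alpha_t(U_t)$, and the rear tape receives $\alpha_{t-1}(U_{t-1})$. The initial and final zeros are $\alpha_0(U_0)$ and $\alpha_N(U_N)$. So both tapes receive, in chronological order,

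$$\alpha_0(U_0),\ \alpha_1(U_1),\ \dots,\ \alpha_N(U_N).$$

We now check (b). Stage 2 pushes identical words on the two tapes of each outer pair. The difference of such a pair is therefore its row, with each entry $s$ replaced by $s0^{L+1}$. Mirroring the outer pairs negates their differences. By Lemma 3, the test in each learn round thus exposes $z_t$.

We maintain the invariant that $R=\{z_{t-1},z_t\}$ is pebbled throughout stages 2 and 3 of round $t$. For $t=1$, which is a learn round, take $R=\{z_1\}$.

After erasing $R$, the maps $\alpha_{t-2},\alpha_{t-1},\alpha_t$ all become the same map $\beta$. For $t\ge2$, the inner tapes hold the output of the preceding stage 2, whose script was the mirror image of the current one. Lemma 2 therefore gives a legal pebbling of stage 2 with at most $g$ pebbles besides $R$. For $t=1$, we have $\beta=0$, and no further pebble is needed.

Every variable stored after round $t$ is pebbled at some moment of this stage. If round $t+1$ is a write or drop round, then $z_{t+1}$ is such a variable, and we keep its pebble. If it is a learn round, its test pebbles $z_{t+1}$. We also keep the pebble on $z_t$. This preserves the invariant with at most $g+3$ pebbles, and makes stage 3 legal. The length bound follows from Lemma 3.

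For the last assertion, take $S=1$ and $L=0$, omit stage 2, and keep the stored variables pebbled. ∎

**Assembling the modules.**

**Lemma 5.** *Fix $d\ge1$ and let $K_d=4\cdot12^d$. For every $n\ge2$, there is a cycle with $K_d$ tapes, $n$ variables, $O((\log n)^{1/d})$ pebbles, and length $2^{O((\log n)^{1+1/d})}$. Given $n$, a Turing machine generates this cycle and its pebbling in space $O((\log n)^{1+1/d})$.*

*Proof.* We use induction on $d$. Surplus variables can be erased by Lemma 2, so we may assume that $n$ is large.

If $d=1$, let $A$ be the basic cycle. Otherwise, let $A$ be the cycle for $d-1$ with

$$b=2^{\lceil(\log n)^{1-1/d}\rceil}$$

variables. In both cases, $A$ has length $\ell=n^{O(1)}$, uses $h=O((\log n)^{1/d})$ pebbles, and is generated in space $O(\log n)$. Moreover, $b/(2h)\ge\sqrt b$.

Start with the twisted cycle on $n_1=b$ variables given by Lemma 4. While $n_j<n$, apply that lemma with $S=\lfloor n_j/h\rfloor$. This gives

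$$n_{j+1}=b\lfloor n_j/h\rfloor\ge n_j\sqrt b.$$

There are $O((\log n)^{1/d})$ levels. Each adds three pebbles and multiplies the length by $n^{O(1)}$. The final twisted cycle, followed by its mirror image, is the required cycle. It has twelve times as many tapes as $A$.

The generator follows this recursion with one frame per level. A frame holds its position in the plan, the current stage, and a flag recording whether $z_{t+1}$ has been pebbled. This takes $O(\log n)$ bits.

The plan's instruction, its fills and the maps $\alpha_t$ are recomputed in scratch space shared by all frames. For this we rerun the generator of $A$, which also yields any symbol on its tapes, and hence the depth of any test. The numbers of symbols pushed at each level are likewise recomputed, from the bottom level upward. A run of padding zeros needs one counter, in the lowest active frame only.

Finally, each instruction and the list of pebbled variables are translated upward through the mirror images and substitutions of the frames. The list contains $O((\log n)^{1/d})$ names of $O(\log n)$ bits. All of this fits in the stated space. ∎

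**Memory module.**

**Lemma 6.** *A program with $2K_d+1$ registers can maintain an array of $n$ bits under the operations clear, read and write. Each operation uses workspace $\sigma=O((\log n)^{1+1/d})$ and $2^{O(\sigma)}$ steps.*

*Proof.* Use the cycle of Lemma 5, with one variable per array position. Take registers $X_a,Y_a$ for each tape $a$, and one more register $Z$. A symbol of value $x$ is encoded by the two digits $x0$. Between operations, the $X_a$ begin with the output of the cycle, evaluated at the current array.

To clear the array, perform the cycle's pushes with all variables set to 0. This works whatever the registers held before.

To read, run the cycle while remembering the values of the pebbled variables. Consider a test $\varepsilon$ that pebbles $z$ at depth $p$. For each $a$ in its support, push on $Y_a$ the encoding of the top $p$ symbols of tape $a$, using the remembered values for pebbled variables and 0 for the others. These symbols are found by rerunning the generator. Push $0^{2p-1}1$ on $Z$, and test

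$$\sum_a\varepsilon_a(X_a-Y_a)-Z.$$

This sum begins with $2p-2$ zeros, then the value of $z$, then $-1$. The test therefore returns that value. Push one more zero on the tested $X_a$ to complete the encoding of the symbol 0. A test that places no pebble is executed by simply pushing its zeros. Every variable is pebbled at some time, so the requested bit is found.

To write, first read the old value of the bit. Then run the cycle again, pushing the new value in its place and remembering both values throughout. This is legal by Lemma 2, with $R$ consisting of the old and new versions of the variable.

The space bound follows from Lemma 5. The number of steps is $2^{O(\sigma)}$, because each operation halts and uses the test results only as data. ∎

**Input module.** Encode the letters by bit strings of a fixed length. As each bit $y$ arrives, the controller pushes $y0$ on a register $I$ and increments a length counter. This takes constant time per letter.

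After the input has ended and $I$ has been tested $c$ times, it begins with $0^cy_10y_20\cdots y_m0$, where $y_1\cdots y_m$ is the reversed input. Suppose that $y_1,\dots,y_{i-1}$ have been copied into the array. Reading them from there, push

$$0^cy_10\cdots y_{i-1}0\,01$$

on another register $I'$. The difference $I-I'$ begins with zeros, then $y_i$, then $-1$, so a test returns $y_i$. The whole input is thus loaded with $O(m^2)$ array operations. This can be repeated, provided that $c$ is recorded.

### Turing completeness

**Theorem 1.** *Let $\eta_+,\eta_-\in(0,1)$ be rational, let $d\ge1$, and let $\mathcal M$ be a deterministic multitape Turing machine. There is a soft-bound network with these rates and $2^{O(d)}$ plastic synapses, receiving its letters at a constant period, with the following properties.*

*If $\mathcal M$ halts on an input $v$ within $t\ge1$ steps and $s\ge|v|+2$ cells, then the network gives the same decision within time*

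$$t\cdot2^{O((\log s)^{1+1/d})}.$$

*If $\mathcal M$ does not halt, the network gives no decision.*

*Proof.* Record the input with the input module. Choose an array size $n$ proportional to $|v|+2$, large enough for the initial configuration of $\mathcal M$. Clear the array, load the input, and simulate $\mathcal M$ with its tapes in the array. Its state and head positions are kept in the program's workspace. If the array overflows, double $n$ and start again.

If $\mathcal M$ halts, there are $O(\log s)$ attempts, all with $n=O(s)$. Each uses $O(t+s^2)$ array operations, and $I$ is tested $O(s\log s)$ times in all. The program's workspace is therefore $O((\log s)^{1+1/d})$. Lemmas 1 and 6 give the time bound and the number of synapses. ∎

Conversely, a Turing machine can simulate any soft-bound network, since all weights remain rational. With constant-period input, these networks therefore accept exactly the recursively enumerable languages.

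### Lower bound

We now show that a contracting system has few behaviours, even if its initial weights are arbitrary reals. The difficulty is that different weights may be updated at very different speeds.

**Theorem 2.** *Consider a contracting system with $k\ge1$ weights. For $T\ge2$, it has at most $2^{R(T)}$ traces within horizon $T$, where*

$$R(T)=2^{C(\log T)^{k/(k+1)}}.$$

*The constant $C$ depends only on $|Q|$, $\mathcal G$ and $\mathcal A$.*

*Proof.* Fix $T$. The *cost* of a trace is the vector giving the number of updates of each weight. For $\mathbf n\in\{0,\dots,T\}^k$, let $H(\mathbf n)$ be the logarithm of the number of traces of cost at most $\mathbf n$. We derive a recursion for $H$.

Let $\kappa$ be a common denominator for the coefficients of the maps in $\mathcal A$. Let $\Gamma\ge1$ bound, for each $g\in\mathcal G$, both $|g|$ on the unit cube and the $\ell^1$-norm of its linear part. Put $E=4\Gamma\kappa$, and choose an integer $B\ge1$ with $\rho^B\le1/(4E)$.

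A trace $\sigma$ determines the affine map $\Phi_\sigma$ that it applies to the weights. Write $g_\sigma=g\circ\Phi_\sigma$. The slope in each coordinate depends only on how often each map of $\mathcal A$ was used. So the functions $g_\sigma$ have only $T^{O(1)}$ distinct linear parts.

A *run* is a pair $(w,\pi)$ of initial weights and a trace produced from them. A *bundle* is a set of runs with a common initial time and state. A *fork* of a bundle is a pair $(\sigma,g)$ such that $\sigma$ is a proper prefix of the traces of two of its runs $(w,\pi),(w',\pi')$, and

$$g_\sigma(w)\ge0>g_\sigma(w').$$

The bundle is *$\delta$-thin* if $|g_\sigma(w)|\le\delta$ for every fork $(\sigma,g)$ and every initial point $w$ of the bundle. Thinness is preserved by discarding runs and by truncating traces. It is also preserved by removing a common prefix $\sigma_0$ and replacing each $w$ by $\Phi_{\sigma_0}(w)$.

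Fix $\mathbf n$, and relabel the weights so that $n_1\le\dots\le n_k$. Let $M_1,\dots,M_k>2B$ be integers, to be chosen later. Define

$$\ell_0=0,\qquad \ell_j=\max\{\ell_{j-1},\lfloor n_j/M_j\rfloor\},\qquad \delta_j=\Gamma E^{-\ell_j}.$$

Note that $\delta_j\le\kappa^{-\ell_j}/4$ when $\ell_j\ge1$.

A bundle has *level $j$* if it is $\delta_j$-thin, its traces have cost at most $\mathbf n$, and they update each of the weights $1,\dots,j$ at most $\ell_j$ times. Let $N_j$ be the largest logarithm of the number of distinct traces in such a bundle. Every bundle is $\delta_0$-thin, so

$$H(\mathbf n)\le N_0+\log(|Q|(T+1)).$$

If $\ell_j=\ell_{j-1}$, put $H_j=0$. Otherwise, let $H_j$ be the largest value of $H(\mathbf n')$, where $\mathbf n'$ is obtained from $\mathbf n$ by replacing one entry $n_i$, with $i\ge j$, by $B\ell_j$.

*Step 1: approximating the forks.* Take a bundle of level $j-1$, and suppose that $\ell_j>\ell_{j-1}$. For a fork $(\sigma,g)$, write $g(w)=\langle c,w\rangle+g(0)$ and $\tau=\Phi_\sigma(0)$. Then

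$$g_\sigma(w)=\langle v,w\rangle+g(0)+\xi+\zeta,\qquad \xi=\sum_{i<j}c_i\tau_i,\qquad\zeta=\sum_{i\ge j}c_i\tau_i,$$

where $v$ is its linear part. Each weight $i<j$ is updated at most $\ell_{j-1}$ times, so $\xi\in\kappa^{-\ell_{j-1}}\mathbb Z$.

For $i\ge j$, let $\tilde\tau_i$ be the image of 0 under only the last $B\ell_j$ updates of weight $i$, or under all of them if there are fewer. It is determined by a suffix of $\sigma$ with at most $B\ell_j$ updates of that weight. Hence it has at most $2^{H_j}$ possible values. The corresponding sum $\tilde\zeta=\sum_{i\ge j}c_i\tilde\tau_i$ satisfies

$$|\zeta-\tilde\zeta|\le\Gamma\rho^{B\ell_j}\le\delta_j/4.$$

We claim that two forks with the same triple $(g,v,\tilde\zeta)$ have the same $\xi$. If $\ell_{j-1}=0$, then $\xi=0$ for both. Otherwise, evaluate both functions at any initial point of the bundle. Thinness gives

$$|\xi-\xi'|\le2\delta_{j-1}+\delta_j/2<\kappa^{-\ell_{j-1}},$$

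so $\xi=\xi'$.

Consequently, there is a family $\mathcal F$ of $T^{O(1)}2^{kH_j}$ affine functions such that the function of every fork is uniformly within $\delta_j/4$ of a member of $\mathcal F$.

*Step 2: thinning.* Partition the bundle according to the signs of all the functions $f\pm\delta_j/4$, for $f\in\mathcal F$, at the initial point. There are $2^{O(H_j+\log T)}$ parts.

Consider a fork $(\sigma,g)$ of one part, and its approximation $f\in\mathcal F$. At one initial point of the part we have $f\ge-\delta_j/4$, and at another we have $f<\delta_j/4$. Both inequalities then hold at all initial points of the part. There $|g_\sigma|\le\delta_j/2$, so the part is $\delta_j$-thin.

If $\ell_j=\ell_{j-1}$, the bundle is already $\delta_j$-thin, and we use a single part.

*Step 3: cutting.* In each trace of a part, mark every $(\ell_j+1)$-th update of weight $j$. Since $\ell_j+1>n_j/M_j$, fewer than $M_j$ steps are marked. They separate the trace into at most $M_j$ pieces, possibly empty.

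Given everything that precedes a piece, its possible runs form a bundle of level $j$. So the piece has at most $2^{N_j}$ possible values. After it, the trace either stops or has a marked step, which gives at most $2^{|\mathcal G|}+1$ choices. Thus, for a constant $C_0$,

$$N_{j-1}\le C_0(H_j+\log T)+M_j(N_j+C_0).\tag{1}$$

*Step 4: the last level.* Take a bundle of level $k$, and two forks with the same $g$ and the same linear part. Their functions differ by a constant in $\kappa^{-\ell_k}\mathbb Z$ of absolute value at most $2\delta_k$. This constant is zero if $\ell_k\ge1$. It is also zero if $\ell_k=0$, since there are then no updates.

So there are only $T^{O(1)}$ fork functions. Their sign patterns divide the bundle into $T^{O(1)}$ parts without forks. In such a part, any two traces are prefixes of one another, so there are at most $T+1$ traces. Hence $N_k=O(\log T)$.

*Step 5: solving the recursion.* Put $m_0=1$ and $m_j=M_1\cdots M_j$. Unrolling (1) gives a constant $C_1\ge1$, independent of the $M_j$, such that

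$$H(\mathbf n)\le C_1\Big(\sum_{j=1}^km_{j-1}H_j+m_k\log T\Big).\tag{2}$$

For $0<\alpha\le1$, choose successively

$$M_j=\big\lceil2B(2kC_1m_{j-1})^{1/\alpha}\big\rceil.$$

Then $\log m_k=O(\alpha^{-k})$. Let $W=2C_1m_k\log T$ and $V(\mathbf n)=\prod_i(n_i+1)$. We prove by induction on $V(\mathbf n)$ that

$$H(\mathbf n)\le W\,V(\mathbf n)^\alpha.$$

If $\ell_j>\ell_{j-1}$ and $i\ge j$, then $1\le\ell_j\le n_i/M_j$, and so $B\ell_j+1\le2Bn_i/M_j$. Each vector $\mathbf n'$ in the definition of $H_j$ therefore satisfies

$$V(\mathbf n')\le(2B/M_j)V(\mathbf n)<V(\mathbf n).$$

By the induction hypothesis and the choice of $M_j$, we get $C_1m_{j-1}H_j\le WV(\mathbf n)^\alpha/(2k)$. This also holds when $H_j=0$. Inequality (2) now gives

$$H(\mathbf n)\le WV(\mathbf n)^\alpha/2+W/2\le WV(\mathbf n)^\alpha.$$

Finally, take $\mathbf n=(T,\dots,T)$ and $\alpha=(\log T)^{-1/(k+1)}$. Then

$$\log H(\mathbf n)=O(\alpha^{-k}+\log\log T+\alpha\log T)=O\big((\log T)^{k/(k+1)}\big).\qquad∎$$

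**Theorem 3.** *Let $\mathcal N$ be a soft-bound network with $k\ge1$ plastic synapses, under any schedule. Among the words $u\#e_i$ with $|u|=n$, the fraction on which $\mathcal N$ correctly decides $\mathrm{REC}$ by time $T$ is at most*

$$\frac12+O\Big(\sqrt{R(T)/n}\Big),$$

*where $R$ is as in Theorem 2. For polynomial $T$, this is $1/2+n^{-1/2+o(1)}$. A fraction of at least $2/3$ requires*

$$T\ge2^{\Omega((\log n)^{1+1/k})}.$$

*Proof.* We may assume that the end signal arrives by time $T$, so that $T\ge2n$. Define $y(u)\in\{0,1\}^n$ by setting $y(u)_i=1$ exactly when $\mathcal N$ accepts $u\#e_i$ by time $T$.

Let $t_0$ be the arrival time of $\#$. The state $q_u$ and the weights $w_u$ at time $t_0$ depend only on $u$. From then on, only $n$ input streams are involved. Consider all functions $g_\sigma$, where $\sigma$ is a trace starting at $t_0$ under one of these streams. By Theorem 2, there are at most $n|\mathcal G|2^{R(T)}$ of them.

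The state $q_u$ and the signs of these functions at $w_u$ determine all $n$ continuations, by induction on time. They therefore determine $y(u)$. The number $Y$ of distinct vectors $y(u)$ thus satisfies

$$Y\le|Q|\big(n|\mathcal G|2^{R(T)}+1\big)^k,$$

so $\log Y=O(R(T))$.

For fixed $y$ and uniformly random $u$, the fraction of positions at which they agree is $1/2$ plus an average of $n$ independent uniform variables $\pm1/2$. By the maximal inequality that follows from Hoeffding's lemma [15], the expected maximum of this fraction over $Y$ vectors is at most $1/2+\sqrt{\ln Y/(2n)}$. A correct decision on $u\#e_i$ implies $y(u)_i=u_i$, which proves the bound.

If $T$ is polynomial in $n$, then $R(T)=n^{o(1)}$. A fraction $2/3$ forces $R(T)=\Omega(n)$, that is, $(\log T)^{k/(k+1)}=\Omega(\log n)$. ∎

**Corollary 1.** *For every $\epsilon>0$, each language in $\mathbf P$ is decided by a soft-bound network, with constant-period input, in time $2^{O((\log n)^{1+\epsilon})}$. No soft-bound network decides $\mathrm{REC}$ in time $2^{(\log n)^{1+o(1)}}$.*

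*Moreover, suppose that a network with $k\ge1$ plastic synapses decides $\mathrm{REC}$ in worst-case time $T(n)$ on the words $u\#e_i$ with $|u|=n$. Then another network, with $2^{O(k)}$ plastic synapses, does so in time $T(n)^{o(1)}$.*

*Proof.* The first two claims follow from Theorems 1 and 3. For the last, apply Theorem 1 with $d=k+1$ and compare with Theorem 3. ∎

## Discussion

Soft-bound synapses can hold the entire unbounded memory of a universal Boolean network, including its input. The price is a slowdown with logarithmic exponent $1+\epsilon$, where $\epsilon$ can be made arbitrarily small by adding synapses but is never zero. Recall thereby exhibits a speed-up phenomenon reminiscent of Blum's [16], on a language that Turing machines decide in linear time.

The irreversible rule is in fact far more efficient than the rules of [5], once analog neurons are excluded. Under the bounded additive rule of [5], a weight takes finitely many values. Under the other rule, $1-w$ is halved, or doubled and capped at 1, so it takes $O(T)$ values up to time $T$. A Boolean network with these rules therefore has $T^{O(1)}$ configurations by time $T$. To decide $\mathrm{REC}$, it must distinguish all $2^n$ words $u$, which requires $T\ge2^{\Omega(n)}$.

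Recognition is much easier than recall. To decide $\{u\#u : u\in\{0,1\}^*\}$, push the two halves on two registers, each above an initial 1, and test their difference with both signs. The decision comes a constant time after the input ends. The same kind of network can thus confirm at once that a word is the one it has stored, although it cannot report a requested bit of that word in polynomial time.

Theorem 2 also covers any rule that uses a bounded spike history to choose among finitely many rational affine contractions, or no change. This includes longer finite windows, synapse-specific rates and rational passive decay. It does not cover analog neurons, windows of unbounded duration, or irrational rates. The construction, for its part, relies on exact weights and makes no claim of biological robustness.

The exact dependence on the number of synapses remains open. To reach the exponent $1+1/d$, we have shown that $d$ synapses are necessary and that $2^{O(d)}$ are sufficient. We do not know whether $O(d)$ suffice.
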